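# A Finite-Sample Free Lunch for Prediction-Powered Inference in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on one regression coefficient from $n$ labelled rows, $N$ unlabelled rows and the predictions of an external model of unknown quality. Prediction-powered methods promise to be no worse than classical inference, but the promise is asymptotic, and for PPI++ it is known to fail in finite samples. We show that it can be kept exactly, at no first-order cost. Let covariates, prediction and response be jointly Gaussian with unknown covariance, with $n>p\ge4$ and $N\ge1$. We construct a confidence set with exact coverage that contains every false value strictly less often than Student's $t$-interval, at every such sample size and whatever the quality of the model. As $p/n\to\pi\in[0,1)$ and $N/n\to\kappa$, its expected length attains an explicit efficiency bound. At $\pi=0$ this is the PPI++ length. At $\pi>0$ it includes a further gain, available even from a linear predictor. The mechanism is a Stein effect in the nuisance coefficients, which appears with a single unlabelled row and pays for the risk of consulting the model. For a mean, or without unlabelled rows, no such improvement exists.

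*Keywords:* admissibility, confidence sets, prediction-powered inference, proportional asymptotics, semi-supervised learning, Stein effect.

## 1 Introduction

An analyst who cannot audit an external model has one natural demand: consulting it should never hurt. Prediction-powered inference (Angelopoulos et al., 2023a) and its tuned version PPI++ (Angelopoulos et al., 2023b) are attractive largely because the latter meets this demand asymptotically. Labels are scarce in the intended applications, however, and Mani et al. (2025) show that in finite samples PPI++ is worse than the labelled-only estimator when the model is weak. They describe this as the absence of a free lunch.

Zhang, Ye and Li (2026) separate two channels through which a model can inform a regression coefficient. The *residual channel* is the part of the prediction orthogonal to the covariates, and PPI uses it. The *linear channel* is the part in their span, on which PPI collapses to least squares. Their procedure, DEAL, uses the linear channel by stacking pseudo-labels, and aims at intervals that are always valid and never longer. Its guarantees are asymptotic and require the residual bias of the model to be $o(n^{-1/2})$.

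We ask whether that aim can be met literally, and how much the two channels are then worth. Our answer is that one procedure can be exactly valid, uniformly better than the $t$-interval, and asymptotically efficient in both channels. The linear channel makes this possible. It yields a small gain in power that is positive at every parameter value, and this surplus covers the cost of deciding from the data whether the model deserves fuller use.

Three lines of work are closest. The first is the ancillarity paradox of Brown (1990): with random covariates of known mean, the least-squares intercept is inadmissible. Spiess (2017) gives a version for a randomly assigned treatment, and Wang (1999) one for estimated confidence. These results concern estimation and use prior knowledge of the design law. We take from them the idea of shrinking nuisance coefficients. Portnoy and Stein (1971) showed by example that a Stein effect can occur in testing.

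The second line improves exact tests by choosing their tail probabilities from independent information (Pratt, 1961; Hoff and Yu, 2019; Sengupta and Janson, 2024). Our first stage uses that device. Those tests use only labelled data, so they cannot be uniformly more powerful than the $t$-test.

The third is inference in proportional dimension. Unlabelled rows are used for conditional randomisation by Huang and Janson (2020) and Wang and Janson (2022), and for debiasing by Celentano and Montanari (2024). Lu (2026) determines the supervised minimax rate for $p>n$. These papers do not address uniform dominance or the efficiency bound with an external model.

We make three contributions. First, one unlabelled row makes the regression $t$-test inadmissible (Theorem 1). Second, and mainly, uniform finite-sample dominance is compatible with full first-order efficiency (Theorem 2). Third, we identify the efficiency bound for the two channels together (Theorem 3).

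Section 2 sets up the problem, Section 3 gives the procedure, Section 4 the theory, and Section 5 comparisons and scope. Section 6 concludes. All proofs are in the supplementary material.

## 2 Problem setup and assumptions

### 2.1 Motivation

Fix $\alpha\in(0,1)$ and let $z_*$ be the $1-\alpha/2$ normal quantile. For a mean, the obstruction found by Mani et al. applies to every procedure.

**Proposition 1 (No free lunch for a mean).** *Let $(f,Y)$ be bivariate normal with unknown mean and unknown nonsingular covariance. Observe $n\ge2$ pairs and any number of further copies of $f$. A level-$\alpha$ test of $\mathbb EY=\theta_0$ whose power is nowhere below that of the two-sided $t$-test equals the $t$-test almost everywhere.*

### 2.2 Data structure and parameter of interest

Write $X=(x,z)\in\mathbb R\times\mathbb R^q$ with $q=p-1$, and let $f$ be the external prediction of $Y$. We observe $n$ independent copies of $(X,f,Y)$ and $N$ further independent copies of $(X,f)$. Put $M=n+N$ and $d=n-q$.

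**Assumption 1.** $(X,f,Y)$ is centred Gaussian with $\operatorname{Cov}(X)\succ0$ and $\operatorname{Var}(Y\mid X,f)>0$. Its covariance is otherwise arbitrary and unknown.

Unknown means can be removed by a Helmert transformation at the cost of one labelled row. Write
$$Y=\theta x+z^\top\beta+\varepsilon,\qquad f=X^\top\beta_f+\nu,$$
with $(\varepsilon,\nu)$ independent of $X$. The target is $\theta$. Let $\sigma^2=\operatorname{Var}\varepsilon$, $\tau^2=\operatorname{Var}(x\mid z)$ and $\psi=\operatorname{corr}(\varepsilon,\nu)$. A linear predictor has $\nu\equiv0$, and then we set $\psi=0$. Let $C^t$ be the usual $t$-interval from the labelled regression of $Y$ on $X$.

**Definition 1.** A confidence set $C$ *dominates the $t$-interval* if, under every law satisfying Assumption 1,
$$P(\theta\in C)=1-\alpha,\qquad P(\theta_0\in C)<P(\theta_0\in C^t)\quad\text{for all }\theta_0\ne\theta.$$

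Write $|C|$ for Lebesgue measure. By the identity $\mathbb E|C|=\int P(\theta_0\in C)\,d\theta_0$ (Pratt, 1961), a dominating set has strictly smaller expected length under every law.

### 2.3 High-dimensional regime

Asymptotic statements refer to a given sequence with $n>p\ge4$, $N\ge1$ and
$$p/n\to\pi\in[0,1),\qquad N/n\to\kappa\in(0,\infty).\tag{1}$$
Fixed $p$ is allowed. A sequence of laws has *quality $(\psi^2,\delta)$* if $\mathbb E(Y-f)^2/\sigma^2$ is bounded, $\psi_n^2\to\psi^2<1$, and
$$\delta_n:=\frac{M\operatorname{Var}\{\mathbb E(Y-f\mid z)\}+q\operatorname{Var}(Y-f\mid z)}{n\sigma^2}\to\delta.$$
Thus $\psi^2$ measures the residual channel and $\delta$ the error in the linear channel. Always $\delta\ge\pi(1-\psi^2)$.

Put $a=\pi(1-\psi^2)/\delta\in[0,1]$, with $a=0$ if $\pi=0$. Let $\xi\ge0$ be the unique solution of
$$\frac{\xi}{1+\xi}+\kappa\,\frac{a\xi}{1+a\xi}=\pi,\tag{2}$$
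and define
$$V=(1-\psi^2)(1+\xi)+\frac{\psi^2}{1+\kappa-\pi}.\tag{3}$$
The corresponding variance factor of the $t$-interval is $1/(1-\pi)$.

## 3 The procedure

We test each hypothesis $\theta=\theta_0$ and invert the tests.

### 3.1 Labelled-minus-pooled contrasts

Let $Z\in\mathbb R^{M\times q}$ hold all values of $z$, and let $\mathbf x,\mathbf f\in\mathbb R^M$ hold those of $x$ and $f$. A subscript $\mathrm L$ selects the labelled rows, and $\mathbf y_{\mathrm L}$ is the observed response. Put
$$S=Z^\top Z,\qquad S_{\mathrm L}=Z_{\mathrm L}^\top Z_{\mathrm L},\qquad K=S^{1/2}S_{\mathrm L}^{-1}S^{1/2}-I\succeq0.$$
For $v\in\mathbb R^M$, let $v_0\in\mathbb R^d$ be the coordinates of $v_{\mathrm L}$ in an orthonormal basis of $\operatorname{col}(Z_{\mathrm L})^\perp$, and let
$$\Pi v=S^{-1/2}Z^\top v,\qquad \Gamma v=S^{1/2}S_{\mathrm L}^{-1}Z_{\mathrm L}^\top v_{\mathrm L}-\Pi v.$$
The basic statistics are
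$$u_0=y_0-\theta_0x_0,\qquad G=\Gamma\mathbf x,\qquad D=S^{1/2}S_{\mathrm L}^{-1}Z_{\mathrm L}^\top\mathbf y_{\mathrm L}-\Pi\mathbf f-\theta_0G.$$
Here $G$ compares the labelled and pooled regressions of $x$ on $z$. The vector $D$ compares the labelled regression of $Y$ with the pooled regression of the predictions.

Let $R=x_0^\top u_0/(\|x_0\|\|u_0\|)$, and let $F$ be the distribution function of one coordinate of a uniform unit vector in $\mathbb R^d$. The $t$-test $\phi^t$ accepts when $\alpha/2\le F(R)\le1-\alpha/2$.

### 3.2 Algorithmic pipeline

*Stage 1 (Stein tilt).* Let $g(v)=v/(1+\|v\|^2)$, $\Lambda=n+\|K\|+\|K\|^{-1}$ and $\gamma=\Lambda^{-C_0}$. The norm of $K$ is the operator norm, and $C_0$ is a large constant depending only on $\alpha$. The test $\phi_1$ accepts when
$$\frac\alpha2\le F(R)+\eta\le1-\frac\alpha2,\qquad \eta=\gamma\,g\Big(\frac{G}{\|x_0\|}\Big)^{\!\top}g\Big(\frac{D}{\|u_0\|}\Big).\tag{4}$$
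Let $C^{(1)}$ be the resulting confidence set.

*Stage 2 (two-channel scores).* Choose orthonormal coordinates on $\operatorname{col}(Z)^\perp$, depending only on $\operatorname{col}(Z)$, in three blocks:

- Block 0 is $v_0$.
- Block 1 consists of $o_i^\top\Gamma v/\sqrt{k_i}$, where $k_1\ge k_2\ge\dots$ are the positive eigenvalues of $K$ and $o_i$ its unit eigenvectors.
- Block 2 is the remainder.

From now on $x,f\in\mathbb R^{d+N}$ denote the coordinates of $\mathbf x,\mathbf f$. Let $u$ equal $u_0$ on block 0, $o_i^\top D/\sqrt{k_i}$ on block 1, and zero on block 2.

Fix an integer $L>\max(z_*,2)$ and deal the coordinates cyclically, in the order listed, into $L$ groups. Let $x^{(j)}$ be $x$ with the entries outside group $j$ set to zero. Let $\hat\nu$ be the residual from regressing $f$ on $x^{(1)},\dots,x^{(L)}$. Define
$$\hat c=\frac{u_0^\top\hat\nu_0}{\|\hat\nu_0\|^2},\quad \hat\psi^2=\frac{\hat c\,u_0^\top\hat\nu_0}{\|u_0\|^2},\quad \hat\delta=\frac1n\Big(\frac{d\|D\|^2}{\|u_0\|^2}-\operatorname{tr}K\Big),\quad \hat\varrho=\frac{d(\|x\|^2-\|x_0\|^2)}{N\|x_0\|^2},$$
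with $\hat c=0$ if $\hat\nu=0$. Put $\hat a=\pi(1-\hat\psi^2)/\hat\delta$, or $\hat a=0$ if $\pi=0$. Let $A(a)$ be diagonal, with entries $1$, $ak_i/(1+ak_i)$ and $0$ on the three blocks. The scores are
$$B_j=x^{(j)\top}A(\hat a)(u-\hat c\hat\nu),\qquad B=\sum_jB_j.$$

*Stage 3 (rearrangement).* A pattern in $\{\pm1\}^L$ multiplies each $x^{(j)}$ by its sign and leaves $(\hat\nu,u,D)$ fixed. It changes $R$, $B$ and $G=\sum_i\sqrt{k_i}\,x_io_i$, but none of the estimates. Call a pattern *central* if it gives $|R|\le L/\sqrt d$.

The test $\phi_2$ agrees with $\phi_1$ on non-central patterns. Among central patterns it rejects exactly as many as $\phi_1$ does, choosing those with the largest $|B|$ and sharing ties equally. Sign changes of group scores are a standard device (Canay et al., 2017). Here they move rejections without changing their number.

*Stage 4 (safeguard).* Let $\hat\vartheta=(\hat\psi^2,\hat\delta,\hat\varrho)$, and define a region of $\mathbb R^3$ by
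$$\mathcal K=\begin{cases}\{\vartheta_1\le1-2/L,\ \ 2/L\le\vartheta_2\le L,\ \ \vartheta_3\le2\},&\pi>0,\\ \{\vartheta_1\ge2/L,\ \ \vartheta_2\le L,\ \ \vartheta_3\le2\},&\pi=0.\end{cases}$$
Call $K$ *regular* if $\|K\|\le L$ and $\operatorname{tr}K\ge q/L$. Put
$$w=\exp\{-n^{1/4}\operatorname{dist}(\hat\vartheta,\mathcal K)\}\;\mathbf 1\{\operatorname{dist}(\hat\vartheta,\mathcal K)\le1/L,\ K\text{ regular}\}.$$
The final test is $\phi=\phi_1+w(\phi_2-\phi_1)$, so the scores are needed only where $w>0$. The confidence set is $\{\theta_0:\phi(\theta_0)<\mathsf U\}$, for one independent uniform variable $\mathsf U$.

## 4 Finite-sample and asymptotic theory

**Theorem 1 (One unlabelled row suffices).** *Let $n>p\ge4$.*

1. *If $N\ge1$, then $C^{(1)}$ is an interval and dominates the $t$-interval.*
2. *Its coverage is exactly $1-\alpha$ conditionally on all covariates. This holds for arbitrary covariates with full-rank labelled design and $K\ne0$, provided the pairs $(\varepsilon,\nu)$ are i.i.d. centred Gaussian and independent of them.*
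3. *If $N=0$, no confidence set dominates the $t$-interval.*

The gain in Theorem 1 is small. The main result shows that it can be enlarged to the first-order optimum without losing dominance at any parameter value.

Call a procedure *invariant* if it has two properties. It is unchanged by recodings $z\mapsto Pz$ and $x\mapsto x+c^\top z$, with $P$ invertible. It is translated by $b_1$ when $b_1x+z^\top b_2$ is added to both $Y$ and $f$. The $t$-interval and the procedure of Section 3 are invariant.

**Theorem 2 (A free lunch of full size).** *Along (1) there are invariant confidence sets $C_n$ with the following properties.*

1. *For every $n$, $C_n$ dominates the $t$-interval.*
2. *For every sequence of laws of quality $(\psi^2,\delta)$,*
$$\limsup_n\ \frac{\tau\sqrt n}{\sigma}\,\mathbb E|C_n|\le2z_*\sqrt V.$$

*One may take $C^{(1)}$ for small $n$, and thereafter the procedure of Section 3 with $L=L_n\to\infty$ sufficiently slowly. The choice depends only on $\alpha$ and the sample sizes and dimensions.*

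A confidence set is *unbiased* if $P(\theta\in C)\ge1-\alpha\ge P(\theta_0\in C)$ under every law and for all $\theta_0\ne\theta$. Every set that dominates the $t$-interval is unbiased.

**Theorem 3 (Efficiency bound).** *Let $C_n'$ be unbiased confidence sets along (1), assumed invariant if $\pi>0$. For every $\psi^2\in[0,1)$ and $\delta\ge\pi(1-\psi^2)$, there is a sequence of laws of quality $(\psi^2,\delta)$ along which*
$$\liminf_n\ \frac{\tau\sqrt n}{\sigma}\,\mathbb E|C_n'|\ge2z_*\sqrt V.$$

## 5 Comparison and scope

### 5.1 Comparison with prediction-powered inference

Relative to the $t$-interval, the optimal length ratio is $\sqrt{(1-\pi)V}$.

| Regime | $V$ |
|---|---|
| Low dimension, $\pi=0$ | $1-\psi^2\kappa/(1+\kappa)$ |
| Exact linear predictor, $f=\mathbb E(Y\mid X)$ | $(1+\kappa)/(1+\kappa-\pi)$ |
| Linear predictor with $\delta\to\infty$ | $1/(1-\pi)$ |
| Few unlabelled rows, $\kappa\to0$ | $1/(1-\pi)$ |

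The first row is the variance of optimally tuned PPI++. With four or more covariates, its whole asymptotic gain is therefore available with no finite-sample loss, in contrast with Proposition 1.

The second row concerns the case in which PPI reduces to least squares. At $\pi=0.9$ and $\kappa=5$ the length ratio is about $0.34$.

The bound also explains the role of stacking. To first order, $n/(1+\xi)$ is $n$ minus the total leverage of the labelled rows in a stacked regression that gives weight $a$ to the unlabelled rows (Lemma S3). The linear channel thus recovers degrees of freedom spent on nuisance coefficients. It cannot add labels, since $V\ge1$ when $\psi=0$. DEAL's idealised factor $(1+\kappa)^{-2}$ is smaller because it is derived under a condition on the model's bias.

### 5.2 Scope of the guarantees

Dominance is proved for Gaussian data with $4\le p<n$ and a common law for the two samples. Coverage of $C^{(1)}$ survives arbitrary covariate shift, whereas coverage of $C_n$ uses the common Gaussian design. The set $C_n$ is randomised and need not be an interval. We have not computed $C_0$ or the growth of $L_n$, so the theorems establish what is attainable and do not supply practical tuning.

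## 6 Discussion

Whether an unaudited model can be used at no risk depends on the estimand. For a mean it cannot, because the classical test is already the best unbiased test when the model is useless. For a regression coefficient with at least three nuisance covariates, unlabelled rows leave the classical test with slack at every parameter value. That slack is polynomially small, while the cost of a misplaced decision to trust the model can be made smaller than any power of $n$.

The cases $p\le3$ and non-Gaussian data remain open.

# Supplementary Material

## S1 Canonical form

Let $\mathbf y\in\mathbb R^M$ include the unobserved responses, and put $m=\Pi(\mathbf y-\mathbf f)$. The tests are unchanged by separately rescaling $x$, $(u,D)$ and $\hat\nu$. We therefore work in units in which $\sigma=\tau=1$ and $\operatorname{Var}\nu\in\{0,1\}$. Put
$$\lambda=(\theta-\theta_0)\tau/\sigma,\qquad s=(1+\lambda^2)^{-1/2},\qquad \rho=\lambda s.$$

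**Lemma S1.** *Given $Z$ and $m$, the coordinate vectors $x,\varepsilon\in\mathbb R^{d+N}$ are independent and standard normal. Also $\nu=\psi\varepsilon+e$ with $e$ independent centred Gaussian white noise, $f-\nu$ is a multiple of $x$, and*
$$u_0=\lambda x_0+\varepsilon_0,\qquad D=m+\lambda G+\Gamma\varepsilon.$$
*The vectors $G$ and $\Gamma\varepsilon$ are independent $N(0,K)$ and independent of block 0. The matrix $K$ is independent of $m$, and its law is orthogonally invariant.*

*Proof.* For white noise $v$, direct multiplication shows that $\Pi v$, $\Gamma v$ and $v_0$ are uncorrelated, with covariances $I$, $K$ and $I$. The last two maps annihilate $\operatorname{col}(Z)$. Since $D=\Gamma\mathbf y+\Pi(\mathbf y-\mathbf f)-\theta_0G$, the conditional statements follow.

The law of $Z$ is invariant under left rotations. Hence $Q=ZS^{-1/2}$ is a uniform orthonormal frame independent of $S$, and $K=(Q_{\mathrm L}^\top Q_{\mathrm L})^{-1}-I$. Finally, if $\mathbb E(Y-f\mid z)=z^\top\Delta$, then
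$$m\mid Z\sim N\big(S^{1/2}\Delta,\ \operatorname{Var}(Y-f\mid z)\,I\big).\tag{S.1}$$
So $m$ is independent of $Q$. ∎

Let $P_\lambda$ be this law, conditional on $m$ and the eigenvalues of $K$. Let $\tilde P_\lambda$ be the law under which $x_0\sim N(0,s^2I)$ and $u_0\sim N(0,I)$ are independent, and everything else has the same conditional law given $(x_0,u_0)$. Comparing densities gives
$$\frac{dP_\lambda}{d\tilde P_\lambda}=s^d\exp(\rho r_1r_2R),\qquad r_1=\|x_0\|/s,\quad r_2=\|u_0\|.\tag{S.2}$$
Under $\tilde P_\lambda$, the variables $r_1,r_2\sim\chi_d$, $R\sim F$ and $(G,D)$ are mutually independent.

## S2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Restrict to laws under which $f$ is standard normal and independent of $Y$. The given test $\phi$ is unbiased, and the $t$-test is uniformly most powerful unbiased, so their power functions agree. By completeness, the conditional expectation of $\phi$ given the sample mean and variance of $Y$ equals $\phi^t$. As $\phi^t\in\{0,1\}$, we get $\phi=\phi^t$ almost surely. All nonsingular Gaussian laws have the same null sets. ∎

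In the rest of this section, constants depend only on $\alpha$, and $b\lesssim b'$ means $b\le\Lambda^Cb'$. The density $F'$ is positive on $(-1,1)$, and after scaling by $\sqrt d$ it converges locally uniformly to the normal density. Hence, uniformly in $d\ge2$ and $v\in[\alpha/4,1-\alpha/4]$,
$$|F^{-1}(v)|\le\bar c<1,\qquad F'(F^{-1}(v))\ge c,\qquad c_0:=F^{-1}(1-\alpha/2)\ge c/\sqrt d.\tag{S.3}$$
We take $C_0$ large enough that $\gamma\le\alpha/4$.

Let $U(v)=(1+\|v\|^2)^{-1}$. For $q\ge3$,
$$\|g\|\le\tfrac12,\quad\|g\|^2\le U,\quad\|\nabla g\|\le U,\quad\operatorname{div}g\ge U,\quad \tfrac12U(v)U(v')\le U(v+v')\le\frac{2U(v)}{U(v')}.\tag{S.4}$$

Put $H=G/s$ and $T=D-m$. Given $K$, we have $T\sim N(0,K/s^2)$ and $H=\rho T+H'$, where $H'\sim N(0,K)$ is independent of $T$. For fixed $r_1,r_2$ let
$$W=g(H/r_1)^\top g\big((m+T)/r_2\big),\qquad\Theta=\mathbb E\,[U(\rho T)U(m+T)],$$
so that $\eta=\gamma W$. Expectations include the random eigenvectors of $K$.

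**Lemma S2 (Stein step).** *Let $\rho>0$ and $\mathsf r=(1+r_1^2)(1+r_2^2)$.*

1. *$\mathbb EW\ge0$. If $r_1r_2\ge1$ and $r_1^2+r_2^2\le20d/(1-\bar c)$, then $\mathbb EW\gtrsim\rho\Theta$.*
2. *$\mathbb EW^2\lesssim\mathsf r\,\Theta$ and $\Theta\gtrsim s^4U(m)$.*
3. *If $\mathcal N$ is odd and $|\mathcal N'(t)|\le|t|$ on $[-\frac14,\frac14]$, then $|\mathbb E\mathcal N(W)|\lesssim\rho(1+r_1^{-1})\mathsf r\,\Theta$.*

*Proof.* (1) The law of $(H,T)$ is invariant under a common rotation. Therefore $\mathbb E[g(H/r_1)\mid T]$ is $T$ times a function of $\|T\|$, and $T$ is uniform on a sphere given its norm. The divergence theorem gives
$$\mathbb EW=\frac1{qr_2}\,\mathbb E\big[g(H/r_1)^\top T\cdot\operatorname{av}(\|T\|)\big],\tag{S.5}$$
where $\operatorname{av}(t)$ is the average of $(\operatorname{div}g)((m+v)/r_2)$ over $\|v\|\le t$.

Condition on $(T,K)$ and use the eigenbasis of $K$. The $H_i\sim N(\rho T_i,k_i)$ are independent, and $T_i=0$ when $k_i=0$. Averaging over the signs of the $H_i$ given their moduli,
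$$\mathbb E[g(H/r_1)^\top T\mid T,K]=\sum_{k_i>0}\mathbb E\Big[\frac{r_1|H_iT_i|}{r_1^2+\|H\|^2}\tanh\frac{\rho|H_iT_i|}{k_i}\ \Big|\ T,K\Big]\ge0.\tag{S.6}$$
This proves $\mathbb EW\ge0$.

Now impose the conditions on $r_1,r_2$, so that both are $\gtrsim1$ and $\lesssim1$. For each $i$, the event
$$|H_i|\ge\sqrt{k_i}+\rho|T_i|,\qquad\|H'\|^2\le20\operatorname{tr}K$$
has conditional probability at least $1/10$. On it, $\tanh t\ge t/(1+t)$ and (S.4) show that the $i$th integrand in (S.6) is $\gtrsim\rho T_i^2U(\rho T)$. Every point of the ball defining $\operatorname{av}(\|T\|)$ is within $2\|T\|$ of $T$, so $\operatorname{av}(\|T\|)\gtrsim U(m+T)U(T)$. Thus
$$\mathbb EW\gtrsim\rho\,\mathbb E\big[\|T\|^2U(T)\cdot U(\rho T)U(m+T)\big].$$

Outside the slab $|T_1|<\sqrt{k_1}$ we have $\|T\|^2U(T)\gtrsim1$. The shift $T_1\mapsto T_1+2\sqrt{k_1}$ maps the slab into its complement. It multiplies the density by at least $e^{-4}$, and by (S.4) it multiplies $U(\rho T)U(m+T)$ by a factor $\gtrsim1$. So the complement carries a fraction $\gtrsim1$ of $\Theta$, which proves (1).

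(2) Use $\|g\|^2\le U$, $U(v/r)\le(1+r^2)U(v)$ and $U(H)\le2U(\rho T)(1+\|H'\|^2)$ for the first bound. For the second, Jensen's inequality gives
$$\Theta\ge\tfrac12U(m)\,\mathbb EU(T)^2\ge\tfrac12U(m)(1+\operatorname{tr}K/s^2)^{-2}.$$

(3) If $\rho\ge1/2$, use $|\mathcal N(W)|\le W^2$ and (2). Otherwise let $W_t$ be $W$ with $H$ replaced by $tT+H'$. Symmetry of $H'$ gives $\mathbb E\mathcal N(W_0)=0$, and
$$|\partial_t\mathcal N(W_t)|\le r_1^{-1}(1+r_2^2)\|T\|U(m+T).$$
Since $s^2\ge3/4$, (S.4) and (2) give $\mathbb E[\|T\|U(m+T)]\lesssim U(m)\lesssim\Theta$. Integrate over $t\in[0,\rho]$. ∎

*Proof of Theorem 1.*

*Step 1 (coverage).* Condition on the covariates and let $\theta_0=\theta$. Then $u_0=\varepsilon_0$ is spherical. It is independent of $D$, which depends on the noise only through $Z_{\mathrm L}^\top\varepsilon_{\mathrm L}$ and $Z^\top\nu$. So $F(R)$ is uniform and independent of $\eta$. As $|\eta|\le\alpha/4$, the event (4) has probability $1-\alpha$.

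*Step 2 (interval).* Differentiation in $\theta_0$ and (S.4) give
$$R'=-(1-R^2)\|x_0\|/\|u_0\|,\qquad|\eta'|\le2\gamma\|x_0\|/\|u_0\|.$$
By (S.3), for large $C_0$ the function $F(R)+\eta$ has negative derivative wherever (4) holds. Hence $C^{(1)}$ is an interval.

*Step 3 (expansion of the power).* By the symmetry $x\mapsto-x$, assume $\lambda>0$. Put $\zeta=\rho r_1r_2$ and
$$\Psi(\eta)=\int_{\alpha/2-\eta}^{1-\alpha/2-\eta}e^{\zeta F^{-1}(v)}dv.$$
By (S.2), $\mathbb E_\lambda(\phi_1-\phi^t)=s^d\,\tilde{\mathbb E}_\lambda[\Psi(0)-\Psi(\eta)]$.

Write $\Psi(0)-\Psi(\eta)=\Psi_{\rm o}(\eta)-\Psi_{\rm e}(\eta)$ with $\Psi_{\rm o}$ odd and $\Psi_{\rm e}$ even. With $c(\eta)=F^{-1}(1-\alpha/2-\eta)$,
$$\Psi_{\rm o}'(\eta)=\sinh\zeta c(\eta)+\sinh\zeta c(-\eta),\qquad\Psi_{\rm e}'(\eta)=\cosh\zeta c(-\eta)-\cosh\zeta c(\eta).$$
Let $c_+=c(-\gamma)\le\min(\bar c,\,c_0+C\gamma)$. By (S.3),
$$|\Psi_{\rm o}'(\eta)-2\sinh\zeta c_0|\le C\zeta e^{\zeta c_+}|\eta|,\qquad|\Psi_{\rm e}(\eta)|\le C\zeta^2e^{\zeta c_+}\eta^2.$$
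Parts (2) and (3) of Lemma S2 therefore give, for fixed $r_1,r_2$,
$$\mathbb E[\Psi(0)-\Psi(\eta)]\ge2\gamma\sinh(\zeta c_0)\,\mathbb EW-\Lambda^C\gamma^2\rho^2\Theta\,(1+r_1^2+r_2^2)^4e^{\zeta c_+}.\tag{S.7}$$

*Step 4 (averaging over the radii).* For $t\in[0,\bar c]$ let $J(t)=\mathbb Ee^{tr_1r_2}\ge1$, and tilt the law of $(r_1,r_2)$ by $e^{tr_1r_2}/J(t)$. Given the polar angle, $(r_1^2+r_2^2)/2$ is then gamma distributed with shape $d$ and rate at least $1-\bar c$. So its moments of fixed order are $\lesssim1$, and $(\log J)'\le d/(1-\bar c)$. In particular $J(\rho c_+)\le2J(\rho c_0)$ for large $C_0$.

Tilting makes $r_1r_2$ stochastically larger, so $r_1r_2\ge1$ has tilted probability at least $P(\chi_2^2\ge1)^2=e^{-1}$. By Markov's inequality, both conditions in Lemma S2(1) hold with tilted probability at least $1/4$. On that event $\sinh\zeta c_0\gtrsim\rho e^{\zeta c_0}$. Averaging (S.7) gives
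$$\mathbb E_\lambda(\phi_1-\phi^t)\ge s^dJ(\rho c_0)\rho^2\Theta\,(\gamma\Lambda^{-C}-\gamma^2\Lambda^C),$$
with $C$ independent of $C_0$. Choose $C_0>2C+1$. By Lemma S2(2), for some $C'$,
$$\mathbb E_\lambda(\phi_1-\phi^t)\ge\Lambda^{-C'}s^{d+4}\rho^2U(m)>0.\tag{S.8}$$
Averaging over $m$ and the eigenvalues proves dominance.

*Step 5 ($N=0$).* Restrict to $f\equiv0$. The laws of $(X,Y-\theta_0x)$ form a full exponential family, and the hypothesis sets one natural parameter to zero. Given the other sufficient statistics, $R$ is an increasing linear function of the corresponding statistic. Under the hypothesis it is symmetric and independent of them. So the $t$-test is uniformly most powerful unbiased (Lehmann and Romano, 2005, Theorems 4.4.1 and 5.1.1). A dominating test would be unbiased and strictly more powerful, which is impossible. ∎

## S3 Proof of Theorem 2

**Lemma S3.** *Along (1), $K$ is regular with probability tending to one if $L$ is large. For each $a\ge0$, $\operatorname{tr}A(a)/n\to1/(1+\xi)$ in probability, where $\xi$ solves (2).*

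*Proof.* The eigenvalues of $K$ are those of $S_{\mathrm L}^{-1}S_{\mathrm U}$, where $S_{\mathrm U}=S-S_{\mathrm L}$. We may therefore take $\operatorname{Cov}(z)=I$. With probability tending to one, $cnI\preceq S_{\mathrm L}\preceq CnI$, $\|S_{\mathrm U}\|\le Cn$ and $\operatorname{tr}S_{\mathrm U}\ge Nq/2$. This gives regularity.

Let $\Xi=S_{\mathrm L}+aS_{\mathrm U}$ and $\xi_n=\operatorname{tr}\Xi^{-1}$. Then $\operatorname{tr}A(a)=n-\operatorname{tr}(S_{\mathrm L}\Xi^{-1})$. With probability tending to one, all leave-one-out matrices satisfy $\Xi_{-i}\succeq cnI$. Concentration of Gaussian quadratic forms then gives $z_i^\top\Xi_{-i}^{-1}z_i=\xi_n+o_P(1)$, uniformly in $i$.

By the Sherman–Morrison formula, the weighted leverages are $\xi_n/(1+\xi_n)+o_P(1)$ on labelled rows and $a\xi_n/(1+a\xi_n)+o_P(1)$ on unlabelled rows. They sum to $q$, so $\xi_n\to\xi$ and the claim follows. ∎

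Under $P_0$, the vector $x$ is standard normal and independent of $(\varepsilon,\nu,m)$, and changing the sign of $x^{(j)}$ leaves $\hat\nu$ unchanged. So every pattern preserves the law of $(x,\hat\nu,u,D)$. The weight $w$ is constant on orbits, and $\phi_2-\phi_1$ sums to zero on each orbit. Hence
$$\mathcal I_\lambda:=\mathbb E_\lambda[w(\phi_2-\phi_1)]$$
vanishes at $\lambda=0$, and coverage is exact. Both tests are also unchanged by the global sign change $x\mapsto-x$.

**Lemma S4.** *For each $L$ there is $n_L$ such that, for all $n\ge n_L$, $\lambda\ne0$, $\psi$, $m$ and all eigenvalues of $K$,*
$$\mathcal I_\lambda>-\Lambda^{-C'}s^{d+4}\rho^2U(m).$$

*Proof.* Constants may now depend on $L,\alpha,\pi,\kappa$. We may assume that $K$ is regular, since otherwise $w=0$. In this proof put
$$h=\lambda\sqrt n,\qquad\delta=\|m\|^2/n,\qquad\Upsilon=s^{-2}+\delta.$$
If the lemma fails, there is a sequence with $n\to\infty$ along which
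$$\mathcal I_\lambda\le-n^{-C}s^d\min(h^2,1)\Upsilon^{-3}.\tag{S.9}$$
Pass to a subsequence along which all normalised deterministic quantities below converge in $[-\infty,\infty]$. Let $P^*=P_0=\tilde P_0$ if $h$ is bounded, and $P^*=\tilde P_\lambda$ if $|h|\to\infty$. Put $\bar w=(\mathbb E^*w^2)^{1/2}$. Steps 1 and 2 are carried out under $P^*$, with $\lambda$ read as $0$ when $h$ is bounded.

*Step 1 (remote parameters).* Suppose $\Upsilon\to\infty$. If $w>0$, then $\hat\varrho\le3$ and $\|D\|^2\le C\|u_0\|^2$.

The variable $s^2\hat\varrho$ has the $F_{N,d}$ law. If $s^{-2}\ge\sqrt\Upsilon$, chi-squared tail bounds give $P^*(\hat\varrho\le3)\le\Upsilon^{-cn}$. Otherwise $s^2\|m\|^2\ge n(\sqrt\Upsilon-1)$. The bound on $\|D\|$ then forces $\|T\|\ge\|m\|/2$ or $C\|u_0\|^2\ge\|m\|^2/4$, which has probability at most $e^{-cn\sqrt\Upsilon}$. In both cases
$$\bar w\le\Upsilon^{-cn}.\tag{S.10}$$

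*Step 2 (bounded parameters).* Suppose $\Upsilon$ is bounded. Say that a statistic *concentrates at* $b$ if it differs from $b$ by more than $t$ with probability at most $Ce^{-cnt^2}$, for $0<t\le1$. Locally Lipschitz functions preserve this property.

For bounded $a\ge0$, write $A=A(a)$. Consider $\|D\|^2$, the groupwise products of $x$ with $x,\nu,Ax,A\nu,Au$, and the groupwise products among $x_0,u_0,\nu_0$. Given $K$, each is a Gaussian polynomial of degree two. Its quadratic part has bounded operator norm, and its linear part has norm $O(\sqrt n)$ because $A_{ii}/\sqrt{k_i}$ is bounded. Its mean does not depend on the eigenvectors. By Bernstein's inequality each concentrates at its mean after division by $n$. Cyclic dealing gives each group a $1/L$ share of $d$, $N$ and $\operatorname{tr}A$, up to $O(1)$.

Under $\tilde P_\lambda$ we have $\nu_0=\psi(u_0-\lambda x_0)+e_0$. The slope of $\nu$ on $x$ in each group therefore concentrates at $-\psi\lambda s^2d/(s^2d+N)$. Put $\chi=\{\psi\lambda sN/(s^2d+N)\}^2$. Then $\hat c$ concentrates at $\psi/(1+\chi)$, and $\hat\vartheta$ concentrates at
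$$\vartheta=\big(\psi^2/(1+\chi),\ \ \delta+\lambda^2\operatorname{tr}K/n,\ \ s^{-2}\big).$$

Let $\mathsf d=\lim\operatorname{dist}(\vartheta,\mathcal K)$. The logarithm of $w$ has Lipschitz constant $n^{1/4}$ where $w>0$, while $\hat\vartheta$ fluctuates on the scale $n^{-1/2}$. This gives a dichotomy:
$$\mathsf d<1/L\ \Rightarrow\ w/\bar w\to1\text{ in }L^2(P^*),\qquad\quad \mathsf d\ge1/L\ \Rightarrow\ \bar w\le e^{-n^{1/5}}\text{ eventually}.\tag{S.11}$$

Let $\mathcal E$ be the event that all $B_j$ are nonzero with a common sign. When $|h|\to\infty$, we claim that
$$P^*(w>0,\ \mathcal E^c)\le Ce^{-ch^2}.\tag{S.12}$$
If $\mathsf d>3/(2L)$, then $P^*(w>0)\le Ce^{-cn}$, and $h^2=O(n)$.

Otherwise $\hat a$ concentrates at $a=\pi(1-\vartheta_1)/\vartheta_2$, read as $0$ if $\pi=0$. Outside an event of probability $Ce^{-cn}$, $B_j/n$ is Lipschitz in $\hat a$ with a bounded constant. With $t_1=\operatorname{tr}A-d\in[0,N]$, it follows that $B_j/n$ concentrates at
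$$\frac{\lambda}{Ln}\Big\{t_1+\vartheta_1s^2d\,\frac{N-t_1}{s^2d+N}\Big\}.$$
If $\pi>0$, then $a$ is bounded below, and regularity gives $t_1\ge cn$. If $\pi=0$, then $t_1=0$ and $\vartheta_1\ge c$. In both cases the displayed value has the sign of $\lambda$ and modulus at least $c|\lambda|$. Concentration with $t$ a small multiple of $|\lambda|$ proves (S.12).

*Step 3 (distant alternatives).* Suppose $|h|\to\infty$. By (S.2),
$$\mathcal I_\lambda=s^d\,\mathbb E^*[w(\phi_2-\phi_1)e^{\rho r_1r_2R}].$$
The tests differ only when $|R|\le L/\sqrt d$. Moreover $\exp(|\rho|r_1r_2L/\sqrt d)$ has $L^4$ norm at most $e^{C|\rho|\sqrt n}$. If $\Upsilon\to\infty$, then (S.10) gives $|\mathcal I_\lambda|\le s^de^{C\sqrt n}\Upsilon^{-cn}$, contradicting (S.9).

Let $\Upsilon$ be bounded. On $\mathcal E$, the observed pattern and its negative are the only maximisers of $|B|$. The test $\phi_1$ rejects patterns in opposite pairs, so $\phi_2\ge\phi_1$ on $\mathcal E$. By Hölder's inequality and (S.12), the negative part of the integrand contributes at most
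$$Cs^d\,\bar w\,e^{C|h|-ch^2}.\tag{S.13}$$
In the second case of (S.11), this contradicts (S.9).

In the first case $P^*(\mathcal E)\to1$. The groupwise contributions to $\sqrt dR$ converge to independent $N(0,1/L)$ variables, and $\eta\to0$. So, with probability bounded below, $\phi_1$ accepts the observed pattern and rejects another central one. On the intersection with $\mathcal E$ we have $\phi_2-\phi_1=1$. Since $r_1r_2\le2d$ with probability tending to one, the positive part contributes at least $cs^d\bar we^{-C|h|}$. This exceeds (S.13), again contradicting (S.9).

*Step 4 (local alternatives).* Suppose $h$ is bounded, so that $s^d$ is bounded below. Replacing $\varepsilon$ by $\varepsilon+\lambda x$ with $e$ fixed turns the null values of $(u,D)$ into those under $P_\lambda$, and leaves $\hat\nu$ unchanged. We may therefore compute $P_\lambda$-expectations of our statistics under $P_0$ with the weight
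$$\exp(\lambda x^\top\varepsilon-\lambda^2\|x\|^2/2).\tag{S.14}$$
Using the global sign change and $\mathcal I_0=0$,
$$e^{\lambda^2(d+N)/2}\,\frac{\mathcal I_\lambda}{h^2}=\mathbb E_0\Big[w(\phi_2-\phi_1)\,\frac{\cosh(\lambda x^\top\varepsilon)\,e^{-\lambda^2(\|x\|^2-d-N)/2}-1}{h^2}\Big].\tag{S.15}$$
The fraction is bounded in $L^4$. It equals $\{\cosh(h\mathsf Z_n)-1\}/h^2+o_P(1)$, where $\mathsf Z_n=x^\top\varepsilon/\sqrt n$. Thus $|\mathcal I_\lambda|\le Ch^2\bar w$. By (S.10) and (S.11), this contradicts (S.9) unless $\Upsilon$ is bounded and $\mathsf d<1/L$.

In that remaining case, $\hat c-\psi$ and $\hat a-a$ are $O_P(n^{-1/2})$, where $a=\pi(1-\psi^2)/\delta$. The first derivative of $B_j$ in $a$ is $O_P(\sqrt n)$, and its second derivative is locally uniformly $O_P(n)$. Hence
$$B_j=x^{(j)\top}v+O_P(1),\qquad v=A(u-\psi\nu)+\bar a\psi\nu,\qquad\bar a=\frac{\operatorname{tr}A}{d+N}.$$

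In the eigenbasis of $K$, the vector $m$ is uniform on a sphere. If $\pi>0$, then $\|m\|^2/q=(1-\psi^2)/a+o(1)$, and on block 1 we have $A_{ii}^2\{1+1/(ak_i)\}=A_{ii}$. Put $\varsigma=1-\psi^2+\bar a\psi^2$. The law of large numbers gives, up to $o_P(n)$,
$$\|v\|^2=\varsigma\operatorname{tr}A,\qquad v^\top\varepsilon=\operatorname{tr}A,\qquad v_0^\top\varepsilon_0=\varsigma d,\qquad\|\varepsilon_0\|^2=d,\tag{S.16}$$
and each group carries a $1/L$ share of each quantity.

Given $(\varepsilon,v)$, the vector $x$ is standard normal. So the pairs $n^{-1/2}(x_0^{(j)\top}\varepsilon_0,B_j)$ converge to i.i.d. centred Gaussian pairs $(\mathsf T_j,\mathsf B_j)$, jointly with $\mathsf Z_n\to\mathsf Z$. The squared correlation within a pair is $\lim\varsigma d/\operatorname{tr}A$. It is below one, because $t_1\ge cn$ when $\pi>0$, and $\lim\varsigma<1$ when $\pi=0$.

The two tests converge to almost everywhere continuous functions $\phi_1^\infty,\phi_2^\infty$ of these pairs. The first is the two-sided normal test based on $\sum_j\mathsf T_j$. The second is its rearrangement according to $|\mathsf B|$, where $\mathsf B=\sum_j\mathsf B_j$.

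By (S.16), $\mathsf Z-\mathsf B/\varsigma$ is independent of all the pairs. The conditional mean of $\{\cosh(h\mathsf Z)-1\}/h^2$ given the pairs is therefore a strictly increasing function $\Phi(|\mathsf B|)$. If $h\to0$, the same holds with $\mathsf Z^2/2$ in its place. After division by $\bar w$, (S.15) converges to
$$\mathbb E[(\phi_2^\infty-\phi_1^\infty)\,\Phi(|\mathsf B|)].$$
By construction, the orbit sums of this integrand are nonnegative. A sum is positive whenever some pattern accepted by $\phi_1^\infty$ has larger $|\mathsf B|$ than some rejected central pattern. That event has positive probability, since the pairs have a positive density on $\mathbb R^{2L}$. Hence $\mathcal I_\lambda>0$ eventually, contradicting (S.9). ∎

*Proof of Theorem 2.* By Lemma S4 and (S.8), the procedure with parameter $L$ dominates the $t$-interval once $n\ge n_L$. It remains to choose $L_n$ and compute the length.

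If $\pi=\psi=0$, then $V=1$, and the length bound follows from dominance. Otherwise fix a sequence of laws of quality $(\psi^2,\delta)$. By (S.1), $\|m\|^2/n\to\delta$ in probability. For large $L$, the point $(\psi^2,\delta,1)$ is interior to $\mathcal K$, so $w=1$ with probability tending to one.

By Step 4 above, the power at $\lambda=h/\sqrt n$ converges to that of $\phi_2^\infty$ under the limit of the weight (S.14). By (S.16) and Lemma S3, the standardised mean of $\mathsf B$ under that weight is
$$h\lim\sqrt{\operatorname{tr}A/(n\varsigma)}=h/\sqrt V.$$

Now let $L\to\infty$ in the Gaussian limit. By the Lindeberg theorem, the distribution of the signed sums of $(\mathsf T_j,\mathsf B_j)$ over patterns converges in probability to the null law of their unsigned sums. The fraction of non-central patterns tends to zero, and the fraction rejected tends to $\alpha$. So the rejection threshold for $|\mathsf B|$ tends to $z_*$ standard deviations. By contiguity, the acceptance probability tends to
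$$b(h)=P\big(|N(h/\sqrt V,1)|\le z_*\big).$$

For each large fixed $L$, the convergence in $n$ holds along every convergent sequence of parameters. It is therefore uniform over $|h|\le L$ and over laws with $\mathbb E(Y-f)^2\le L\sigma^2$ for which $(\psi_n^2,\delta_n,1)$ is at distance at least $1/L$ from $\mathcal K^c$. Choose $L_n\to\infty$ so slowly that $n\ge n_{L_n}$ and this uniform error is at most $1/L_n$. Use $C^{(1)}$ until such a choice is possible.

The acceptance probabilities $b_n(h)$ then converge to $b(h)$. By dominance they are bounded by those of the $t$-test, $b_n^t(h)$. The explicit expected length of the $t$-interval gives $\int b_n^t\to2z_*/\sqrt{1-\pi}=\int\lim b_n^t$. Fatou's lemma applied to $b_n^t-b_n$ yields
$$\limsup_n\frac{\tau\sqrt n}{\sigma}\mathbb E|C_n|=\limsup_n\int b_n\le\int b=2z_*\sqrt V.\qquad∎$$

## S4 Proof of Theorem 3

Take $\operatorname{Cov}(X)=I$ and, for a constant $k$ chosen below,
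$$f=k\theta x+\nu,\qquad Y-f=(1-k)\theta x+z^\top\Delta+e',$$
where $\nu\sim N(0,\psi^2)$ and $e'\sim N(0,1-\psi^2)$ are independent. Then $\sigma=\tau=1$. If $\psi=0$, take $k=0$ and omit the terms in $k^2/\psi^2$ below. We consider $\theta=h'/\sqrt n$ for fixed $h'$.

*Step 1 (a least favourable mixture).* Suppose $\pi>0$, and put $\omega=\delta/\pi+n^{-1/2}$. Give $\Delta$ a fixed direction and the random squared length
$$\|\Delta\|^2=\{\omega-(1-\psi^2)-(1-k)^2\theta^2\}\,\mathsf b,\qquad\mathsf b\sim\operatorname{Beta}\big(q/2,(M-q)/2\big).$$
The factor in braces is positive for large $n$. We have $\|S^{1/2}\Delta\|^2\sim\|\Delta\|^2\chi^2_M$ and $\mathsf b\,\chi_M^2\sim\chi_q^2$. By (S.1), it follows that $\|m\|^2\sim\omega\chi_q^2$.

Let $P^\perp$ project onto $\operatorname{col}(Z)^\perp$. By invariance, $C_n'$ is unchanged if the data are replaced by
$$Q,\qquad P^\perp\mathbf x,\qquad P^\perp\mathbf f,\qquad Q_{\mathrm L}m+(P^\perp\mathbf y)_{\mathrm L}.$$
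It is also unchanged by $(Q,m)\mapsto(QO,O^\top m)$ for orthogonal $O$. As $Q$ is uniform and independent of $m$, the law of $C_n'$ depends on $m$ only through $\|m\|$. We may therefore take $m\sim N(0,\omega I)$.

Use the coordinates of Section 3 with $\theta_0=0$, and put $A=A((1-\psi^2)/\omega)$. Given $(Q,x)$, the variables
$$f_i\sim N(k\theta x_i,\psi^2)\ \text{ on all blocks},\qquad u_i-f_i\sim N\Big((1-k)\theta x_i,\frac{1-\psi^2}{A_{ii}}\Big)\ \text{ on blocks 0 and 1}$$
are independent. The component of $D$ in $\ker K$ is independent of them, and its law is free of $\theta$.

The log-likelihood ratio against $\theta=0$ is thus $\theta\mathsf S-\theta^2\mathsf I/2$, where $\mathsf S\mid Q,x\sim N(0,\mathsf I)$ at $\theta=0$. By Lemma S3 and the monotonicity of $A(a)$ in $a$,
$$\frac{\mathsf I}n=\frac{k^2\|x\|^2}{n\psi^2}+\frac{(1-k)^2x^\top Ax}{n(1-\psi^2)}\ \to\ \frac{k^2(1+\kappa-\pi)}{\psi^2}+\frac{(1-k)^2}{(1-\psi^2)(1+\xi)}.$$
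Choose $k$ to minimise the limit. The minimum is $1/V$.

If $\pi=0$, instead fix $\Delta$ with $M\|\Delta\|^2/n=\delta$. The log-likelihood ratio of the raw data has the same form, with $\mathsf I=k^2\|\mathbf x\|^2/\psi^2+(1-k)^2\|\mathbf x_{\mathrm L}\|^2/(1-\psi^2)$. The minimal limit is again $1/V$, and invariance is not needed.

*Step 2 (passage to the limit).* Fix $h$ and consider the test that rejects when $h/\sqrt n\notin C_n'$. Along a further subsequence of any subsequence, this test and $\mathsf S/\sqrt n$ converge jointly in law at $\theta=0$. By Le Cam's third lemma, its power at every $h'$ converges to that of a test based on one observation from $N(h',V)$.

Unbiasedness of $C_n'$ makes the limit an unbiased level-$\alpha$ test of $h'=h$. The two-sided normal test is uniformly most powerful among such tests. So at $\theta=0$,
$$\liminf_nP(h/\sqrt n\in C_n')\ge b(h).\tag{S.17}$$

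When $\pi>0$, the mixing law at $\theta=0$ makes $\delta_n\to\delta$ in probability. Condition it on a shrinking neighbourhood of $\delta$ whose probability tends to one. This leaves (S.17) unchanged.

By Pratt's identity and Fatou's lemma, the lower limit of the averaged value of $\sqrt n\,\mathbb E|C_n'|$ is at least $\int b=2z_*\sqrt V$. For each $n$, choose a point in the support at which $\sqrt n\,\mathbb E|C_n'|$ is at least the smaller of this average and $2z_*\sqrt V$. The resulting sequence of laws has quality $(\psi^2,\delta)$ and satisfies the stated bound. ∎
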